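# Replicable Uniformity Testing under Bounded Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniformity of a distribution on $[n]$ can be tested with $O(\sqrt n\,\varepsilon^{-2})$ samples, and these samples need only be 4-wise independent. Liu and Ye (NeurIPS 2024) showed that, for i.i.d. samples, $\rho$-replicability multiplies the leading term by only about $1/\rho$.

We show that this linear overhead is impossible under any fixed level of independence. For every fixed $k\ge2$, we determine up to constant factors the sample complexity of replicable uniformity testing from $k$-wise independent samples. For $k\ge 6$ it is
$$\Theta_k\!\left(\frac{\sqrt n}{\varepsilon^2\rho}+\frac1{\varepsilon^2\rho^2}+\frac{\sqrt n}{\varepsilon\,\rho^{1+1/(\lfloor k/2\rfloor+1)}}\right).$$
For constant $\varepsilon$ and large $n$, the exponent of $1/\rho$ is $4/3,\,5/4,\,6/5,\dots$ at $k=4,6,8,\dots$. The independence needed for nearly linear overhead is $\Theta(\log(1/\rho)/\log\log(1/\rho))$. The lower bounds hold for all testers.

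## 1 Introduction

A uniformity tester receives samples from an unknown distribution $\mathbf p$ on $[n]$. It must distinguish the uniform distribution $U_n$ from those at total variation distance at least $\varepsilon$ from it. The optimal sample size is $\Theta(\sqrt n/\varepsilon^2)$, and counting collisions attains it [8, 12, 5].

Replicability [10] asks in addition that two runs with a common seed and fresh data agree with probability $1-\rho$, whatever $\mathbf p$ is. The generic cost is a factor $\rho^{-2}$. Liu and Ye [11] gave examples on which the collision and $\chi^2$ statistics pay this cost. They then used the empirical total variation distance to obtain $\tilde O(\sqrt n\,\varepsilon^{-2}\rho^{-1}+\varepsilon^{-2}\rho^{-2})$ samples.

This change of statistic also strengthens the assumption on the data. The analysis of the collision tester uses only the mean and variance of a quadratic, so it needs only 4-wise independence. The analysis in [11] uses the inequalities of McDiarmid and Kleitman, which rely on full independence. Replicability is meant to hold when modelling assumptions fail, so we ask how far the independence assumption can be weakened.

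**Definition 1.1 (Source).** A *$k$-wise independent source with marginal $\mathbf p$* is a distribution on $[n]^m$ in which every set of at most $k$ coordinates is i.i.d. from $\mathbf p$.

**Definition 1.2 (Replicable Testing under $k$-wise Independence).** An algorithm $\mathcal A(x;r)$, with data $x\in[n]^m$ and seed $r$, is an *$(n,\varepsilon,\rho,k)$-tester* if the following hold for every $\mathbf p$ and every $k$-wise independent source $S$ with marginal $\mathbf p$.

1. For independent $x,x'\sim S$, we have $\Pr_{r,x,x'}[\mathcal A(x;r)\ne\mathcal A(x';r)]\le\rho$.
2. On $x\sim S$, with probability at least $1-\rho$, the algorithm accepts if $\mathbf p=U_n$ and rejects if $d_{TV}(\mathbf p,U_n)\ge\varepsilon$.

### 1.1 Relationship with Earlier Work

For i.i.d. samples, [11] proved a nearly matching lower bound for symmetric testers. Diakonikolas, Gao, Kane, Liu and Ye [4] and Aamand, Aliakbarpour, Chen, Narayanan and Silwal [1] extended it to all testers. The resulting bound $\tilde\Omega(\sqrt n\,\varepsilon^{-2}\rho^{-1}+\varepsilon^{-2}\rho^{-2})$ is the best earlier lower bound we know for Definition 1.2, and it does not depend on $k$.

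The independence that a randomized procedure needs is a classical subject; see [2, 6, 13]. In distribution testing, [7] keeps independence but drops the assumption of identical marginals. We know of no earlier study of replicable testing under bounded independence.

We borrow several ideas. Random thresholds come from [10, 11], and the use of a Huber loss for uniformity testing from Gupta and Price [9]. Smoothing followed by Taylor expansion is a standard way to exploit bounded independence [6]. Averaging a tester over seeds and labels, and then chaining, is from [1]. Moment-matched Poisson priors come from functional estimation [14] and tolerant testing [3].

### 1.2 Our Results

Throughout, $n,k\ge2$ and $0<\varepsilon,\rho\le c_0$, where $c_0$ is a small absolute constant. Put $d=\lfloor k/2\rfloor$ and $s=d+1$, and define
$$m_k^*=\frac{\sqrt n}{\varepsilon^2\rho}+\frac1{\varepsilon^2\rho^2}+\begin{cases} n\,\varepsilon^{-2}\rho^{-1}&k\in\{2,3\},\\ \sqrt n\,\varepsilon^{-1}\rho^{-4/3}+E_k&k\in\{4,5\},\\ \sqrt n\,\varepsilon^{-1}\rho^{-1-1/s}&k\ge6,\end{cases}$$
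where
$$E_k=\min\{M_k,\ n^{2/k}M_k^{1-2/k}\},\qquad M_k=\varepsilon^{-2}\rho^{-2}(\varepsilon^2\rho)^{-1/(k-2)}.$$
The term $E_k$ is dominated by the others when $\varepsilon$ is constant or $n$ is large enough.

**Theorem 1.3 (Upper Bound).** Algorithm 1 is an $(n,\varepsilon,\rho,k)$-tester with $O(k^{3/2}m_k^*)$ samples.

Our main result is the matching lower bound.

**Theorem 1.4 (Lower Bound).** Every $(n,\varepsilon,\rho,k)$-tester uses $\Omega(m_k^*/k)$ samples. This holds even if condition 2 is required only on i.i.d. samples and only with probability $2/3$.

The implied constants in both theorems are absolute. For constant $\varepsilon$ and $n\ge\rho^{-2}$, the rates are as follows.

| $k$ | 2, 3 | 4, 5 | 6, 7 | 8, 9 | i.i.d. [11] |
|---|---|---|---|---|---|
| samples | $n/\rho$ | $\sqrt n/\rho^{4/3}$ | $\sqrt n/\rho^{5/4}$ | $\sqrt n/\rho^{6/5}$ | $\tilde O(\sqrt n/\rho)$ |

**Corollary 1.5.** For constant $\varepsilon$ and $n\ge\rho^{-2}$, a tester with $\sqrt n\,\rho^{-1}\mathrm{polylog}(1/\rho)$ samples exists if and only if $k=\Omega(\log(1/\rho)/\log\log(1/\rho))$.

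Necessity follows because $\rho^{-1/s}/k$ must be at most polylogarithmic. For sufficiency, apply Theorem 1.3 with independence $\min\{k,\lceil\log(1/\rho)\rceil\}$.

**Remark 1.6.** Theorem 1.4 also limits proof methods in the i.i.d. model. Suppose a tester thresholds a degree-$d$ polynomial of the counts, and its replicability follows from the mean and variance of that polynomial alone. Then it is replicable on $2d$-wise independent sources, so the lower bound applies. Thus the obstacle that [11] observed for two quadratic statistics has a counterpart at every fixed degree.

### 1.3 Limitations, Discussion, and Future Work

Our hard sources are adversarial, and more structured kinds of dependence may be cheaper. For growing $k$, the two bounds differ by a factor $O(k^{5/2})$. In particular, we do not determine the independence needed to match the i.i.d. complexity within a constant factor. We also leave closeness and independence testing open.

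### 1.4 Technical Overview

Let $\Delta=\varepsilon^2m^2/n$. This is the order of the excess number of collisions in the hardest $\varepsilon$-far instances.

**A Smoothed Huber Statistic.** We sum a function of the counts that is quadratic below a level $B$ and affine above $2B$. Its Taylor expansion of degree $d$ has the same variance on every source, about $B\Delta$. Replicability therefore needs $B\ll\rho^2\Delta$.

The Taylor remainders of different elements may be fully correlated. Each has relative size about $B^{-s/2}$, so we also need $B\gg\rho^{-2/s}$. Together these conditions give $\Delta\gg\rho^{-2-2/s}$.

**Sample Complexity Lower Bound.** A replicable tester must still accept after $U_n$ is modified on elements with total expected count $c\rho^{-2}$. We use this budget to plant heavy elements.

Next, perturb the law of every count without changing its first $d$ moments, and let one hidden sign multiply all the perturbations. Joint moments up to order $2d+1$ are unchanged. The tester must therefore give the same answer for either sign, except with probability $O_k(\rho)$.

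We design the perturbations so that, for one sign, the counts look exactly like unperturbed counts from a prior whose light elements have $\rho\Delta$ more collisions. This uses two kinds of heavy elements:

- Elements with counts up to about $B$ balance the first $d$ moments. Over $1/\rho$ steps they need total count $\Delta/B$.
- Helper elements at all scales carry the perturbations. They need total count $\rho\Delta B^{s/2-1}$ and are reused in every step.

Both fit the budget when $B\approx\rho^{-2/s}$ and $\Delta\ll\rho^{-2-2/s}$. The tester is then forced to accept a far distribution.

## 2 Preliminaries

We write $X_i$ for the number of occurrences of $i$, and $(x)_j=x(x-1)\cdots(x-j+1)$. The letter $C$ denotes absolute constants, which may change between occurrences.

A polynomial of degree at most $k$ in the counts has the same expectation under all $k$-wise independent sources with marginal $\mathbf p$. For a binomial $X$ with mean $t$, Bernstein's inequality gives
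$$\|X-t\|_j\le C\sqrt{j(t+j)}\qquad(j\ge1).\tag{1}$$

We write $\mathrm{Poi}_\theta$ for the Poisson law with rate $\theta$. For a discrete signed measure $\sigma$ on rates, $\mathrm{Poi}_\sigma=\sum_\theta\sigma(\theta)\mathrm{Poi}_\theta$. Inequalities between measures are pointwise.

For $k\in\{4,5\}$, let $H_k(t)=(\varepsilon^2\rho)^{-1/(k-2)}\min\{t,\,t^{(k-4)/(k-2)}\}$. Substitution gives
$$\frac{\rho^2\Delta}{H_k(m/n)}=\max\left\{\frac m{M_k},\ \Big(\frac{m}{n^{2/k}M_k^{1-2/k}}\Big)^{k/(k-2)}\right\}.\tag{2}$$
This ratio is at most $m/E_k$ when $m\le E_k$, and at least $m/E_k$ when $m\ge E_k$.

## 3 Replicable Uniformity Testing Algorithm

Let $A$ be a large absolute constant.

> **Algorithm 1.**
> 1. Take $m=\lceil A^2k^{3/2}m_k^*\rceil$ samples, and put $\lambda=m/n$.
> 2. If $k\le3$, set $B=4\lambda$. Otherwise set $B=\max\{4\lambda,\ As^3\varepsilon^{-2},\ As^3\rho^{-2/s}\}$. If $k\in\{4,5\}$, also include $AH_k(\lambda)$ in the maximum.
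> 3. Define $f(x)=(x-\lambda)^2-\mathbb E(x-V)_+^2$, where $V$ is the average of $s$ independent uniform variables on $[B,2B]$.
> 4. Compute $Z=\sum_if(X_i)-m$.
> 5. Use the seed to draw $r$ uniformly from $[\Delta/4,\Delta/2]$. Accept if and only if $Z<r$.

Checking each term in the definition of $B$, with (2) for the last one, gives
$$AB\le\rho^2\Delta.\tag{3}$$
Let $\lambda_i=m\mathbf p_i$ and $\Gamma=\sum_if(\lambda_i)$. Appendix A proves the following lemma.

**Lemma 3.1 (Concentration).** For each $\mathbf p$ there is a number $z$ with $|z-\Gamma|\le(\Gamma+\Delta)/10$ such that every $k$-wise independent source with marginal $\mathbf p$ satisfies
$$\mathbb E|Z-z|\le\rho(\Gamma+\Delta)/100.$$

*Proof of Theorem 1.3.* If $\mathbf p=U_n$, then $\Gamma=0$. Markov's inequality gives $\Pr[Z\ge\Delta/4]\le\rho/15$.

If $\Gamma\ge\Delta$, then $z-\Delta/2\ge0.3\,\Gamma$, so $\Pr[Z\le\Delta/2]\le\rho/15$. Two runs then both reject with probability at least $1-\rho$. This case contains every $\varepsilon$-far distribution, because $f(x)\ge(\lambda-x)_+^2$ and hence
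$$\Gamma\ge\frac1n\Big(\sum_i(\lambda-\lambda_i)_+\Big)^2\ge\Delta.$$

If $\Gamma<\Delta$, two runs disagree with probability at most $\mathbb E|Z-Z'|/(\Delta/4)\le\rho$. ∎

## 4 Lower Bound for Replicable Uniformity Testing

Fix a tester with $m$ samples that meets the weaker requirements of Theorem 1.4. Let
$$a(x)=\Pr_r[\mathcal A(x;r)\text{ accepts}],\qquad F(\mathbf p)=\mathbb E_{\mathbf p^{\otimes m}}\,a.$$

**Lemma 4.1 (Stability).** We have $\mathbb E_{\mathbf p^{\otimes m}}|a-F(\mathbf p)|\le\rho$. For every $k$-wise independent source $S$ with marginal $\mathbf p$, we have $\mathbb E_S|a-F(\mathbf p)|\le2\rho$.

*Proof.* The outputs on $x$ and $x'$ differ with probability at least $|a(x)-a(x')|$ over the seed. Apply replicability to the sources $\mathbf p^{\otimes m}$ and $(S+\mathbf p^{\otimes m})/2$, and use Jensen's inequality. For the second source, the two runs draw from different components with probability $1/2$. ∎

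The next lemma, proved in Appendix B.1, uses only i.i.d. sources. Its first part is the bound of [11, 4, 1]. We include a proof to avoid losing logarithms.

**Lemma 4.2.** For an absolute constant $c_1>0$,
$$m\ge c_1\left(\frac{\sqrt n}{\varepsilon^2\rho}+\frac1{\varepsilon^2\rho^2}\right).\tag{4}$$
Moreover, $|F(\mathbf p)-F(U_n)|\le4\rho+13\rho\sqrt{m\,d_{TV}(\mathbf p,U_n)}$ for every $\mathbf p$.

In this section and Appendix B, put $\lambda=4m/n$ and $h=40\varepsilon\lambda\le\lambda/2$. A *rate vector* $\boldsymbol\theta$ has arbitrary nonnegative entries in its first $\lfloor n/2\rfloor$ coordinates. Its other coordinates, called *fillers*, equal $\lambda$. Write $|\boldsymbol\theta|=\sum_i\theta_i$ and $\mathbf p_{\boldsymbol\theta}=\boldsymbol\theta/|\boldsymbol\theta|$.

**Definition 4.3 (Disguise).** A distribution $D$ on $\{0,1,\dots\}$ is a *disguise* of a rate $\theta$ if there is a distribution $D'$, its *partner*, such that:

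- $D$ and $D'$ each have the moments of $\mathrm{Poi}_\theta$ up to order $d$;
- $(D+D')/2$ has the moments of $\mathrm{Poi}_\theta$ up to order $k$.

Two finite discrete positive measures $\pi,\pi'$ on rates are *adjacent* if $\sum_\theta\pi(\theta)D_\theta=\sum_\theta\pi'(\theta)\tilde D_\theta$ for some disguises $D_\theta,\tilde D_\theta$ of $\theta$.

The disguises of $\theta$ form a convex set containing $\mathrm{Poi}_\theta$. Adjacency is therefore reflexive and is preserved by nonnegative linear combinations.

For a count vector $X$ with total $N\ge m$, list its samples in random order, and let $\tilde a(X)$ be the expected value of $a$ on the first $m$. Put $\tilde a(X)=0$ if $N<m$.

**Lemma 4.4 (Disguises Preserve the Answer).** Assume $m\ge\max\{2k,1/\rho\}$. Let the $X_i$ be independent, each drawn from a disguise of $\theta_i$, with the fillers drawn from $\mathrm{Poi}_\lambda$. Then
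$$\mathbb E|\tilde a(X)-F(\mathbf p_{\boldsymbol\theta})|\le4^{k+2}\rho.$$

*Proof.* Write $\mathbf p=\mathbf p_{\boldsymbol\theta}$. Let $Q_+$ be the law of $X$. Obtain $Q_-$ by replacing each non-filler disguise with its partner, and let $Q_0=\bigotimes_i\mathrm{Poi}_{\theta_i}$. A monomial of degree at most $k\le2d+1$ has at most one exponent above $d$. Hence $(Q_++Q_-)/2$ and $Q_0$ have the same moments up to order $k$.

We turn this mixture into an exactly $k$-wise independent source of length $m$. Let $\mathcal E$ be the event that the filler counts sum to at least $m$, and define the measure
$$\bar Q=\mathbf 1_{\mathcal E}\,\frac{Q_++Q_-}2+\mathbf 1_{\mathcal E^c\cap\{N\ge m\}}\,Q_0.$$
The fillers are independent of the other counts. So, for nonnegative integers $e_i$ with sum $k$,
$$\int\prod_i(X_i)_{e_i}\,d\bar Q=\int_{N\ge m}\prod_i(X_i)_{e_i}\,dQ_0=\zeta\prod_i\mathbf p_i^{e_i},$$
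where $\zeta=\int_{N\ge m}(N)_k\,dQ_0\le|\boldsymbol\theta|^k$. Likewise $\int(N)_k\,d\bar Q=\zeta$.

Draw $X$ from $(N)_k\bar Q/\zeta$, order its samples at random, and keep the first $m$. Given $X$, any $k$ positions show a prescribed word with letter counts $(e_i)$ with probability $\prod_i(X_i)_{e_i}/(N)_k$. This averages to $\prod_i\mathbf p_i^{e_i}$, so the source is $k$-wise independent with marginal $\mathbf p$. By Lemma 4.1,
$$\int|\tilde a-F(\mathbf p)|\,(N)_k\,d\bar Q\le2\rho|\boldsymbol\theta|^k.$$

On $\mathcal G=\mathcal E\cap\{N\ge|\boldsymbol\theta|/2\}$ we have $Q_+\le2\bar Q$ and $(N)_k\ge(N/2)^k\ge(|\boldsymbol\theta|/4)^k$. So $\mathcal G$ contributes at most $4^{k+1}\rho$ to the expectation in the lemma.

A disguise of $\theta$ has mean $\theta$ and variance at most $2\theta$, and the filler rates sum to at least $2m$. Chebyshev's inequality gives $Q_+(\mathcal G^c)\le2/m+4/m\le6\rho$. ∎

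A *chain* is a sequence of probability measures $\pi_0,\dots,\pi_L$ on rates, with $L=\lfloor4^{-k-4}/\rho\rfloor\ge1$, such that consecutive measures are adjacent and
$$n\,\mathbb E_{\pi_0}|\theta-\lambda|\le10^{-4}\rho^{-2},\qquad\pi_L(\lambda-h)\ge\tfrac18,\qquad\pi_L(\lambda+h)\ge\tfrac18.\tag{5}$$

**Proposition 4.5.** If $n$ exceeds an absolute constant $n_0$, no chain exists at the tester's sample size.

*Proof.* Suppose a chain exists. By (4) and $L\ge1$, we have $m\ge1/\rho\ge2k$. Let $\Phi_t$ be the mean of $F(\mathbf p_{\boldsymbol\theta})$ when the non-filler rates are i.i.d. from $\pi_t$. Adjacent priors produce the same law of $X$ under suitable disguises. Lemma 4.4 thus gives $|\Phi_t-\Phi_{t+1}|\le2\cdot4^{k+2}\rho$, and so $|\Phi_0-\Phi_L|\le1/8$.

We have $d_{TV}(\mathbf p_{\boldsymbol\theta},U_n)\le\sum_i|\theta_i-\lambda|/(4m)$. Lemma 4.2, (5) and Jensen's inequality give
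$$\Phi_0\ge\tfrac23-4\rho-13\sqrt{10^{-4}/8}>0.6.$$

Under $\pi_L$, with probability at least $0.99$, each of the rates $\lambda\pm h$ occurs at least $n/20$ times. These elements have masses $y(1\pm40\varepsilon)/n$ for some $y>0$, and
$$|y(1+40\varepsilon)-1|+|y(1-40\varepsilon)-1|\ge\max\{80\varepsilon y,\,2|y-1|\}\ge40\varepsilon.$$
So $\mathbf p_{\boldsymbol\theta}$ is then $\varepsilon$-far from uniform. Hence $\Phi_L<0.35$, a contradiction. ∎

Appendices B.2 and B.3 construct the chains. In both lemmas below, $c$ is a small absolute constant and $m$ satisfies (4).

**Lemma 4.6.** A chain exists if $k\ge4$ and $m\le c\sqrt n/(s\varepsilon\rho^{1+1/s})$.

**Lemma 4.7.** A chain exists if $k\in\{2,3\}$ and $m\le cn/(\varepsilon^2\rho)$, or if $k\in\{4,5\}$ and $m\le cE_k$.

*Proof of Theorem 1.4.* Each threshold in these lemmas is at most $cn/(\varepsilon^2\rho^2)$. If $m$ were at most an applicable threshold, then (4) would force $n\ge c_1/c>n_0$. The resulting chain would contradict Proposition 4.5. So $m$ exceeds every applicable threshold, which together with (4) proves the theorem. ∎

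## A Omitted Proofs for the Upper Bound

We prove Lemma 3.1. Here $\lambda=m/n$.

We have $f'(x)=2\,\mathbb E\min\{x,V\}-2\lambda$ and $f''(x)=2\Pr[V>x]$. So $f$ is convex and nonnegative, equals $(x-\lambda)^2$ for $x\le B$, and is affine for $x\ge2B$. The function $f''$ is a step function convolved with $s$ uniform densities of width $B/s$. Hence, on $[0,\infty)$,
$$|f'|\le4B,\qquad|f^{(j)}|/j!\le(2s/B)^{j-2}\quad(2\le j\le s).\tag{6}$$

Call $i$ *light* if $\lambda_i\le B/2$, and *heavy* otherwise. For $x\ge B/2$, convexity and $\lambda\le B/4$ give $f(x)\ge(B/2-\lambda)(x-\lambda)\ge Bx/8$. Therefore
$$\sum_{i\text{ heavy}}\lambda_i\le8\Gamma/B,\qquad\#\{i\text{ heavy}\}\le16\Gamma/B^2.\tag{7}$$

Let $P_i$ be the degree-$d$ Taylor polynomial of $f$ at $\lambda_i$, and put
$$W=\sum_i\big(P_i(X_i)-X_i\big),\qquad R_i=f(X_i)-P_i(X_i).$$
Then $Z=W+\sum_iR_i$. Since $2d\le k$, the mean and variance of $W$ are those for i.i.d. samples. Take $z=\mathbb EW$. By (3), and because $A$ is large, it suffices to prove
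$$\sum_i\mathbb E|R_i|\le\frac{C\rho}A(\Gamma+\Delta),\qquad\mathrm{Var}\,W\le CB(\Gamma+\Delta),\qquad|z-\Gamma|\le\frac CA(\Gamma+\Delta).\tag{8}$$

### Case $k\le3$

Here $0\le R_i\le(X_i-\lambda_i)^2$, so $\sum_i\mathbb E|R_i|\le m\le\rho\Delta/A$. Also $z=\Gamma-m$. Finally, $\mathrm{Var}\,W\le\sum_i\lambda_if'(\lambda_i)^2\le CB\Gamma$. The last step uses $f'^2=4f$ for light elements, and (6) and (7) for heavy ones.

### Case $k\ge4$

Put $\psi=(Cd/B)^d$, with $C$ large enough for the estimates below. Since $d\ge s/2$, we have $\psi\le C\rho/A$. If $k\ge6$, then $d-1\ge s/2$, and so $\psi\le C\varepsilon^2\rho/A$.

**Remainders of heavy elements.** Suppose $B/2<\lambda_i<4B$. By (1), $\|X_i-\lambda_i\|_{2d}\le C\sqrt{sB}$. Put $\chi=Cs^{3/2}/\sqrt B$, so that $\chi^2\le C\rho^{2/s}/A\le1/4$. By (6), the Taylor term of order $j\in[2,d]$ has expected absolute value at most $B^2\chi^j$. Since $s\le2d$, also
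$$\mathbb E|R_i|\le B^2\chi^s\le CB^2\rho/A.$$

Suppose $\lambda_i\ge4B$. Then $|R_i|\le(X_i-\lambda_i)^2$, and $R_i=0$ unless $|X_i-\lambda_i|\ge\lambda_i/2$. Thus
$$\mathbb E|R_i|\le(2/\lambda_i)^{2d-2}\,\mathbb E(X_i-\lambda_i)^{2d}\le\lambda_i^2(Cd/\lambda_i)^d\le B^2\psi.$$
By (7), the heavy remainders sum to at most $C\rho\Gamma/A$.

**Remainders of light elements.** Here $P_i(x)=(x-\lambda)^2$ and $|R_i|\le(X_i-B)_+^2$. For integers $x\ge0$, each of the polynomials
$$(2/B)^{k-2}(x)_k,\qquad(2/B)^{2d-2}(x-\lambda_i)^{2d},\qquad(2/B)^{2d-1}x(x-\lambda_i)^{2d}$$
is at least $(x-B)_+^2$. If $\lambda_i\le1$, the first has mean at most $(2/B)^{k-2}\lambda_i^k$. If $\lambda_i\ge1$, the second has mean at most $(Cd)^d(\lambda_i+d)^dB^{2-2d}$. Since $\lambda_i+d\le B$, both cases give
$$\mathbb E|R_i|\le\lambda_i^2\psi.$$

Light elements with $\lambda_i>2\lambda$ satisfy $\lambda_i^2\le4f(\lambda_i)$, so they contribute at most $4\psi\Gamma$. The elements with $\lambda_i\le2\lambda$ satisfy $\sum\lambda_i^2\le4\Delta/\varepsilon^2$. For $k\ge6$ they therefore contribute at most $C\rho\Delta/A$.

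For $k\in\{4,5\}$, use the same polynomials, but take the third when $k=5$ and $\lambda_i\ge1$. This gives
$$\mathbb E|R_i|\le CB^{2-k}\min\{\lambda_i^k,\lambda_i^{k-2}\}=C\lambda_i^2\varepsilon^2\rho\,\big(H_k(\lambda_i)/B\big)^{k-2}.$$
For $\lambda_i\le2\lambda$ we have $H_k(\lambda_i)\le2B/A$, so these elements again contribute at most $C\rho\Delta/A$.

**Variance.** We may assume the samples are i.i.d. The Efron–Stein inequality, applied by deleting one sample, gives
$$\mathrm{Var}\,W\le\sum_i\lambda_i\,\mathbb E\big(P_i(X_i'+1)-P_i(X_i')-1\big)^2,\qquad X_i'\sim\mathrm{Bin}(m-1,\mathbf p_i).$$
For light $i$ the increment is $2(X_i'-\lambda)$, with second moment at most $8f(\lambda_i)+12\lambda_i$. Since $B\ge\varepsilon^{-2}$, the light terms sum to at most
$$4B\Gamma+24(\Gamma+\Delta/\varepsilon^2)\le CB(\Gamma+\Delta).$$
For heavy $i$, (1) and (6) bound the $L^2$ norm of the increment by $1+4B+B\sum_{j\ge2}j\chi^{j-1}\le CB$. (When $\lambda_i\ge4B$, the polynomial $P_i$ is affine and the sum is absent.) By (7), the heavy terms sum to at most $CB\Gamma$.

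**Mean.** A light element contributes $f(\lambda_i)-\lambda_i^2/m$ to $z$. A heavy element contributes $f(\lambda_i)$ up to an error of $\lambda_i+2B^2\chi^2$. So $|z-\Gamma|\le B/2+8\Gamma/B+32\chi^2\Gamma$. With (3), this completes the proof of (8). ∎

## B Omitted Proofs for the Lower Bound

### B.1 Proof of Lemma 4.2

Let $(Q_t)$ be a smooth path of laws on $[n]^m$ with Fisher information $I(t)$. Suppose a function $g$ satisfies $\mathbb E_{Q_t}|g-\mathbb E_{Q_t}g|\le\rho$ for all $t$.

If $\int_u^v\sqrt I\le1$, then $d_{TV}(Q_u,Q_v)\le1/2$ by Cauchy–Schwarz. Integrating the triangle inequality against $\min\{Q_u,Q_v\}$ gives $|\mathbb E_{Q_u}g-\mathbb E_{Q_v}g|\le4\rho$. So the means of $g$ at the two ends of the path differ by at most
$$4\rho\Big(1+\int\sqrt{I(t)}\,dt\Big).\tag{9}$$

For the second claim of the lemma, take $g=a$ and $Q_t=((1-t)U_n+t\mathbf p)^{\otimes m}$. Separating the coordinates above and below $1/n$ gives $I(t)\le m\,d_{TV}(\mathbf p,U_n)/(t(1-t))$. Now use (9) and $\int_0^1(t(1-t))^{-1/2}dt<13/4$.

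For (4), let $g$ be the average of $a$ over all relabelings of $[n]$. Following [11], form $\lfloor n/2\rfloor$ pairs of elements, and give each pair the masses $(1\pm t)/n$ in an independent random order. A leftover element has mass $1/n$. Let $Q_t$ be the resulting law of $m$ samples, for $0\le t\le3\varepsilon$.

By Lemma 4.1 and the triangle inequality, $g$ has mean absolute deviation at most $\rho$ under each i.i.d. law. By symmetry the same holds under $Q_t$. The means at the two ends of the path differ by at least $1/3$.

Condition on which pair each sample lands in; the law of this information does not depend on $t$. A pair with $N$ samples and count difference $Y$ has likelihood proportional to $(1-t^2)^{N/2}\cosh(\tau Y)$, where $\tau=\operatorname{artanh}t$. Its Fisher information is at most $C\,\mathrm{Var}(Y\tanh\tau Y)$, which is zero for $N\le1$.

The function $y\tanh\tau y$ is even, 2-Lipschitz, and lies between $0$ and $\tau y^2$. So the variance is at most
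$$C\min\{N,\ t^2(N^2+N^4t^4)\}\le C\min\{N,\,t^2N^2\}.$$
Summing over pairs, with $\sum\mathbb E(N)_2\le2m^2/n$, gives $I(t)\le C\min\{m,\,\varepsilon^2m^2/n\}$. Substituting in (9) proves (4). ∎

### B.2 Proof of Lemma 4.6

We first split a derivative of the Poisson law into pieces that helper elements can carry.

**Lemma B.1 (Local Decomposition).** Let $s\ge3$, $u\ge0$ and $\bar u=u/(s+1)$. Then $\partial_u^s\mathrm{Poi}_u=\sum_{\ell\ge1}\nu_{u,\ell}$, where $\nu_{u,\ell}$ is a signed measure on $\{0,\dots,\ell\}$ that annihilates polynomials of degree less than $s$. Moreover, $|\nu_{u,\ell}|\le w_\ell(u)\mathrm{Poi}_\ell$, with
$$\sum_\ell\ell^q\,w_\ell(u)\le C^s(1+\bar u)^{q-s/2}\qquad(q=0,1).$$
Both $\nu_{u,\ell}$ and $w_\ell(u)$ are continuous in $u$.

*Proof.* Write $\mathrm{Poi}_v(x)=\mathrm{Poi}_x(x)e^{-K}$, where $K=x\ln(x/v)-x+v$. We use the standard bounds
$$(\sqrt x-\sqrt v)^2\le K\le\frac{(x-v)^2}v,\qquad\mathrm{Poi}_x(x)=\Theta\big((1+x)^{-1/2}\big).\tag{10}$$

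For $j\ge0$, let $g_j$ be the restriction of $\mathrm{Poi}_{\bar u}$ to $[j^2,(j+1)^2)$, and let $G_j=\max g_j$. By (10), $G_j\le C(j+1)^{-1}e^{-(j-\sqrt{\bar u})^2/2}$. The numbers $j+1$ and $1+\sqrt{\bar u}$ are within a factor $1+|j-\sqrt{\bar u}|$ of each other. Hence
$$\sum_j(j+1)^iG_j\le C(1+\bar u)^{(i-1)/2}\qquad(i=0,1,3).\tag{11}$$

Let $\nabla g(x)=g(x-1)-g(x)$. Then $\partial_u\mathrm{Poi}_u=\nabla\mathrm{Poi}_u$, and $\mathrm{Poi}_u$ is the convolution of $s+1$ copies of $\mathrm{Poi}_{\bar u}$. Therefore
$$\partial_u^s\mathrm{Poi}_u=\sum_{j_0,\dots,j_s}g_{j_0}*\nabla g_{j_1}*\cdots*\nabla g_{j_s}.$$
Each summand is an $s$-th difference of a finitely supported function, so it annihilates polynomials of degree less than $s$. Unimodality gives $\|\nabla g_j\|_1=2G_j$, so the summand is bounded in absolute value by $2^s\prod_iG_{j_i}$.

Assign the summand to $\ell=\sum_i(j_i+1)^2$. It is supported in $[\sum_ij_i^2,\ \ell]$, an interval of length at most $2\sqrt{(s+1)\ell}$. On this interval (10) gives $\mathrm{Poi}_\ell\ge C^{-s}\ell^{-1/2}$. So the absolute value of the summand is at most
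$$\Big(C^s\sqrt\ell\,\prod_iG_{j_i}\Big)\mathrm{Poi}_\ell.$$

Let $\nu_{u,\ell}$ be the sum of the finitely many summands assigned to $\ell$, and let $w_\ell(u)$ be the sum of their coefficients. Since $\ell^{q+1/2}\le(s+1)^2\sum_i(j_i+1)^{2q+1}$, the claimed bound follows from (11). ∎

**Parameters.** Put $B=\eta\rho^{-2/s}$, where the absolute constant $\eta>0$ is fixed in Step 2. Let $\gamma=10^{-6}$. By the definitions and (4),
$$nh^2=25600\,\Delta,\qquad\lambda\le(4/c_1)\rho^2\Delta.\tag{12}$$
The hypothesis says that $\rho^2\Delta\le c^2\rho^{-2/s}/s^2$. With (4), it also gives $\rho^{-1/s}\ge c_1/c$. So, for $c$ small enough in terms of $\eta$,
$$B\ge2,\qquad L\ge4^{-2s-4}/\rho\ge1,\qquad\lambda\le\frac{\gamma B}{s^2},\qquad nh^2\le\frac{\gamma B}{s^2\rho^2}.\tag{13}$$

**Step 1: balancing the first $d$ moments.** Let $Q$ be a polynomial of degree less than $d$ with $|Q|\le1$ on $[B/s^2,B]$. The extremal property of Chebyshev polynomials, with $T_d(1+x)\le e^{d\sqrt{2x}}$, gives $|Q|\le e^{\sqrt8}<17$ on $[-B/s^2,B]$. Markov's inequality for polynomials gives $|Q'|\le34s^2/B$ there.

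Thus the functional $Q\mapsto\frac h2(Q(h)-Q(-h))$ has norm at most $34s^2h^2/B$ with respect to the supremum on $[B/s^2,B]$. By the Hahn–Banach and Carathéodory theorems, it equals $\sum_j\alpha_jy_jQ(y_j)$ for finitely many $y_j\in[B/s^2,B]$, with
$$\sum_j|\alpha_j|y_j\le\frac{34s^2h^2}B,\qquad\text{and hence}\qquad\sum_j|\alpha_j|\le\frac{34s^4h^2}{B^2}\le34\gamma^2.\tag{14}$$
Define
$$\mu=\tfrac12\delta_{\lambda+h}+\tfrac12\delta_{\lambda-h}-\delta_\lambda-\sum_j\alpha_j(\delta_{\lambda+y_j}-\delta_\lambda).$$
Writing $P(\lambda+y)=P(\lambda)+yQ(y)$ shows that $\mu$ annihilates every polynomial $P$ of degree at most $d$.

**Step 2: distributing $\mathrm{Poi}_\mu$ among helpers.** Taylor's formula at $2B$, with integral remainder, gives
$$\mathrm{Poi}_\mu=\int_{\lambda/2}^{2B}\varphi(u)\,\partial_u^s\mathrm{Poi}_u\,du,\qquad\varphi(u)=(-1)^s\int\frac{(u-\theta)_+^{s-1}}{(s-1)!}\,d\mu(\theta).$$
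The polynomial part vanishes by Step 1. The limits of integration are valid because $\mu$ is supported in $[\lambda/2,2B]$.

The first three terms of $\mu$ form a second difference, so they contribute at most $h^2u^{s-3}/(s-3)!$ to $|\varphi(u)|$. The other terms contribute at most $\sum_j|\alpha_j|u^{s-1}/(s-1)!$. Using (14) and $u\le2B$,
$$|\varphi(u)|\le\frac{Cs^4h^2u^{s-3}}{(s-3)!}\le C^sh^2(1+\bar u)^{s-3}.$$

Put $\nu_\ell=\int\varphi(u)\nu_{u,\ell}\,du$ and $\bar w_\ell=\int|\varphi(u)|w_\ell(u)\,du$, over the same interval. Then $\mathrm{Poi}_\mu=\sum_\ell\nu_\ell$. Each $\nu_\ell$ annihilates polynomials of degree at most $d$, and $|\nu_\ell|\le\bar w_\ell\mathrm{Poi}_\ell$.

For $u\ge\lambda/2$ we have $\lambda\le2(s+1)(1+\bar u)$. Lemma B.1 therefore gives
$$\sum_\ell(\ell+\lambda)\bar w_\ell\le C^sh^2\int_0^{2B}(1+\bar u)^{s/2-2}du\le C^sh^2B^{s/2-1}.$$
Now $B^{s/2}=\eta^{s/2}/\rho$ and $L\ge4^{-2s-4}/\rho$. So a small enough absolute constant $\eta$ ensures
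$$\frac1L\sum_\ell(\ell+\lambda)\bar w_\ell\le\frac{h^2}B,\qquad\text{and hence}\qquad\frac1L\sum_\ell\bar w_\ell\le\frac{h^2}{\lambda B}\le\gamma.\tag{15}$$

**Step 3: the chain.** For $0\le t\le L$, define
$$\pi_t=\delta_\lambda+\sum_j|\alpha_j|(\delta_{\lambda+y_j}-\delta_\lambda)+\sum_\ell\frac{\bar w_\ell}L(\delta_\ell-\delta_\lambda)+\frac t{4L}\,\mu.$$
By (14) and (15), this is a probability measure with $\pi_t(\ell)\ge\bar w_\ell/L$ for all $\ell$. Also $\pi_L(\lambda\pm h)\ge1/8$. By (13)–(15),
$$n\,\mathbb E_{\pi_0}|\theta-\lambda|\le35s^2nh^2/B\le35\gamma/\rho^2,$$
so (5) holds.

For each $\ell$ with $\bar w_\ell>0$, let
$$D_\ell=\mathrm{Poi}_\ell+\frac{\nu_\ell}{4L\,\pi_t(\ell)}.$$
This is a disguise of $\ell$, whose partner is obtained by reversing the sign of $\nu_\ell$. For all other rates, let $D_\theta=\mathrm{Poi}_\theta$. Then
$$\sum_\theta\pi_t(\theta)D_\theta=\mathrm{Poi}_{\pi_t}+\frac1{4L}\mathrm{Poi}_\mu=\mathrm{Poi}_{\pi_{t+1}},$$
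so $\pi_t$ and $\pi_{t+1}$ are adjacent. ∎

### B.3 Proof of Lemma 4.7

For $k\le5$, the light elements can carry the perturbations themselves. Let $\kappa(\theta)=\min\{\theta,\sqrt\theta\}$.

**Lemma B.2 (Surrogates).** There is an absolute constant $c_*>0$ with the following property. Let $k\le5$ and $\theta>0$. Let $\sigma$ be a finitely supported signed measure on rates with
$$\Big|\int(u-\theta)^j\,d\sigma(u)\Big|\le c_*\kappa(\theta)^j\qquad(0\le j\le k).$$
Then some signed measure $\nu$ with $|\nu|\le\mathrm{Poi}_\theta/8$ has the moments of $\mathrm{Poi}_\sigma$ of orders $0,\dots,k$. We call $\nu$ a *surrogate* of $\sigma$.

*Proof.* Let $P$ be a polynomial of degree at most $k$ with $\mathbb E_{\mathrm{Poi}_\theta}|P|=1$. Then $g(u)=\mathbb E_{\mathrm{Poi}_u}P$ is a polynomial of degree at most $k$. We claim that $|g^{(j)}(\theta)|\le C\kappa(\theta)^{-j}$.

If $\theta\le1$, then $|P(x)|\le C\theta^{-x}$ for $x=0,\dots,k$. The coefficient of $u^i$ in $g$ is a fixed linear combination of $P(0),\dots,P(i)$, so it is $O(\theta^{-i})$. The claim follows.

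If $\theta\ge1$, write $P(x)=Q((x-\theta)/\sqrt\theta)$. The standardized Poisson laws with $\theta\ge1$, together with their Gaussian limit, form a weakly compact family. They have infinite supports and uniformly bounded moments of each order. By compactness, the coefficients of $Q$ are bounded by an absolute constant. Since $g^{(j)}(\theta)$ is the mean of the $j$-th forward difference of $P$, it is $O(\theta^{-j/2})$.

Expanding $g$ at $\theta$ now gives $|\int g\,d\sigma|\le Cc_*\le1/8$. By Hahn–Banach, the functional $P\mapsto\int P\,d\mathrm{Poi}_\sigma$ extends to $L^1(\mathrm{Poi}_\theta)$ with norm at most $1/8$. The measure representing this extension is $\nu$. ∎

**Parameters.** Since $k\le5$ and $\rho\le c_0$, we have $L=\Theta(1/\rho)$. For $k\le3$, put $B=\infty$ and note that $\varepsilon^2\rho\lambda\le4c$.

For $k\in\{4,5\}$, put $B=\eta H_k(\lambda)$, for a small absolute constant $\eta$ fixed below. By (2), $\rho^2\Delta\le cB/\eta$. For $c$ small enough, (12) then gives
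$$\lambda\le\gamma B,\qquad nh^2\le\gamma B/\rho^2,\qquad\text{where }\gamma=10^{-6}.$$
In particular $\lambda\le H_k(\lambda)$. This implies $\lambda^2\le1/(\varepsilon^2\rho)$, so $\varepsilon^2\rho\lambda\le\varepsilon\sqrt\rho$.

Let $J=\lceil h/\sqrt\lambda\rceil$, $b=h/J\le\kappa(\lambda)$, and $v=16h^2/L$. In both cases,
$$v/b^2=16J^2/L\le C(\rho+\varepsilon^2\rho\lambda),$$
which we make as small as needed by the choice of $c$ and $c_0$.

**A random walk of the rates.** Consider the walk on $\{\lambda+jb:|j|\le J\}$ that starts at $\lambda$ and is absorbed at $\lambda\pm h$. From an interior point $\theta$, it moves to $\theta\pm b$ with probability
$$\frac v{2b^2}\pm\frac v{2bB},$$
and otherwise stays put. Let $K_\theta$ be this one-step law, and let $\omega_t$ be the law at time $t$. An interior step has mean $v/B$ and second moment $v$, and $K_\theta(\theta)\ge1/2$.

An interior step raises the squared distance from $\lambda$ by at least $v(1-2h/B)\ge v/2$ in expectation. So the expected number of interior steps is at most $2h^2/v=L/8$. It follows that the walk is absorbed by time $L$ with probability at least $7/8$, and that its mean displacement is at most $2h^2/B\le h/4$. The two absorption probabilities then differ by at most $3/8$. Hence
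$$\omega_L(\lambda\pm h)\ge1/4.$$

For interior $\theta$, the values $\kappa(\theta)$ and $\kappa(\lambda)$ are within a factor 2. The moments of $K_\theta-\delta_\theta$ about $\theta$ are at most $(v/b^2)\kappa(\lambda)^j$ in absolute value. So $K_\theta-\delta_\theta$ has a surrogate $\nu_\theta$.

**Case $k\le3$.** The law $\mathrm{Poi}_{K_\theta}$ has mean $\theta$. It is a disguise of $\theta$, with partner $\mathrm{Poi}_\theta-\nu_\theta$. Thus $\delta_\theta$ and $K_\theta$ are adjacent, and $\pi_t=\omega_t$ is a chain.

**Case $k\in\{4,5\}$.** Put $\beta=v/B^2$. We claim that, for interior $\theta$,
$$\delta_\theta+\beta\delta_{\theta+B}\quad\text{is adjacent to}\quad K_\theta+\beta\delta_\theta.\tag{16}$$

On the left, disguise $\theta$ as $\mathrm{Poi}_{K_\theta}-\nu_\theta$. This measure is nonnegative and has the moments of $\mathrm{Poi}_\theta$ up to order $k$, so it is its own partner. On the right, disguise mass $1/2$ at $\theta$ as
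$$D=\mathrm{Poi}_\theta+2\beta(\mathrm{Poi}_{\theta+B}-\mathrm{Poi}_\theta)-2\nu_\theta\ \ge\ 0.$$
Leave all other mass Poisson. Both sides then become $\mathrm{Poi}_{K_\theta}-\nu_\theta+\beta\,\mathrm{Poi}_{\theta+B}$.

It remains to check that $D$ is a disguise. Let $\mu_\theta=K_\theta-\delta_\theta-\beta(\delta_{\theta+B}-\delta_\theta)$. Up to order $k$, the moments of $D$ are those of $\mathrm{Poi}_\theta-2\mathrm{Poi}_{\mu_\theta}$. The measure $\mu_\theta$ annihilates quadratics, so the first $d=2$ moments are correct.

To build a partner, let $\beta'=0$ if $k=4$ and $\beta'=2\beta B^5/\theta^5$ if $k=5$. Put
$$\sigma=2\mu_\theta-\beta'(\delta_0-\delta_\theta).$$
The definitions of $v$ and $B$ give
$$\beta B^k=vB^{k-2}\le C\eta^2\kappa(\lambda)^4\lambda^{k-4}.$$
Since $B\ge\lambda\ge\kappa(\lambda)$, both $\beta B^j$ and $\beta'\theta^j$ are at most $C\eta^2\kappa(\lambda)^j$ for $0\le j\le4$. When $k=5$, the atoms at $\theta+B$ and $0$ cancel in the fifth moment about $\theta$. So, for small $\eta$, Lemma B.2 gives a surrogate $\nu'$ of $\sigma$. The measure
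$$D'=(1-\beta')\mathrm{Poi}_\theta+\beta'\,\mathrm{Poi}_0+\nu'$$
is a probability distribution with the moments of $\mathrm{Poi}_\theta+2\mathrm{Poi}_{\mu_\theta}$ up to order $k$. It is therefore a partner of $D$, which proves (16).

Let $\omega_t^\circ$ be the restriction of $\omega_t$ to interior points, and let $\omega_t^+$ be the translate of $\omega_t^\circ$ by $B$. Define
$$\pi_t=\frac12\omega_t+\frac\beta2\sum_{0\le i<t}\omega_i^\circ+\frac\beta2\sum_{t\le i<L}\omega_i^++\xi\,\delta_\lambda,$$
where $\xi$ makes the total mass 1. The number $\xi$ does not depend on $t$, and it is nonnegative because $\beta L=16h^2/B^2\le1$.

Sum (16) with weights $\omega_t^\circ(\theta)/2$, and add the remaining common mass to both sides. This shows that $\pi_t$ and $\pi_{t+1}$ are adjacent. Finally, $\pi_L(\lambda\pm h)\ge1/8$, and
$$n\,\mathbb E_{\pi_0}|\theta-\lambda|\le n\beta LB=16nh^2/B\le16\gamma/\rho^2.$$
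So (5) holds, and $(\pi_t)$ is a chain. ∎
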